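# Latency Limits of Distributed Linear Solvers under Replication and Finite-Precision Linear Coding

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many communication steps are needed to solve a dense $N\times N$ positive definite system of condition number $\kappa$ to relative error $\epsilon$, when each worker stores a $1/m$ fraction of the matrix and hears from at most $K-1$ others per step. Workers may store exact copies of entries, or arbitrary linear combinations of entries perturbed by Gaussian noise of any fixed positive relative size. Local computation is unrestricted, messages have $N^{1+o(1)}$ bits, there may be $e^{o(N)}$ workers, and $N\to\infty$ with the other parameters fixed. For $\kappa\ge9$, $\epsilon\le1/4$ and $m,K\ge2$, the answer is $\Theta(1+\sqrt\kappa\,\ln(1/\epsilon)\log_K m)$. The leading constant tends to $1/4$ as $\kappa$, $1/\epsilon$ and $mK$ grow. Hence, at bounded fan-in, such coding and replication give no asymptotic advantage over a plain grid layout. In the same storage model, the recovery threshold of the PolyLin algorithm has the optimal exponent.

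## 1 Introduction

An iterative solver for $\mathbf M\mathbf x=\mathbf y$ multiplies by $\mathbf M$ many times. When no machine can hold $\mathbf M$, each product ends with an exchange of vectors, and the latency of these exchanges can dominate the running time. For sparse matrices with suitable structure, replicating a little data lets one exchange serve many iterations [8]. A dense matrix has no such structure.

Haddadpour, Yang, Chaudhari, Cadambe and Grover [1] showed that coding can merge iterations even for dense matrices. Their algorithm PolyLin performs $n$ iterations in one round, and its variant MRPolyLin performs them in $\ell$ rounds. However, the master must hear from a number of workers that is exponential in $n/\ell$. A node that receives only a few messages at a time needs many steps to combine that many answers. This raises the question of whether a better code, or a better protocol, can remove latency rather than move it into the fan-in of the master.

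### Summary of Contributions

We answer this question for replication and for linear codes stored at finite precision. Each worker holds a $1/m$ fraction of the matrix, in the form of exact entries or of linear combinations with Gaussian noise of fixed relative size $\sigma>0$. The constant $\sigma$ may be arbitrarily small. In one step a worker receives at most $K-1$ messages of $N^{1+o(1)}$ bits. There may be $e^{o(N)}$ workers, and $N\to\infty$ with everything else fixed. Section 3 gives the full model.

In this model, Theorem 2 shows that the least number of steps is
$$T^*=\Big(\tfrac14+o(1)\Big)\sqrt\kappa\,\ln\frac1\epsilon\;\log_K m+O(1)\qquad\text{as }\kappa,\ 1/\epsilon,\ mK\to\infty .$$
In other words, each Chebyshev iteration costs $\frac12\log_K m$ steps. The lower bound allows nonlinear workers and a communication pattern that depends on the data. It has two consequences in this model.

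* **Bounded fan-in.** For fixed $K$, an uncoded grid of $O(m)$ workers is within a factor $1+o(1)$ of optimal as $m,\kappa,1/\epsilon\to\infty$.
* **Master–worker rounds.** Computing the $n$-th iterate accurately in $\ell$ rounds requires recovery threshold $\Omega_{n,\ell}(m^{n/(2\ell)})$ (Corollary 1). MRPolyLin attains this exponent when $n/\ell$ is an even integer.

Both lower bounds follow from a strong converse, Theorem 1. A protocol of $T$ steps has at most $K^T$ paths along which information can reach the output. In a suitable tensor power of the space of matrices, the data stored along these paths spans a small subspace. We construct a test vector that avoids this subspace but correlates with the solution. We then rewrite the test vector in terms of independent Gaussian components of the stored symbols. Each resulting term either lies along a path, and is small by construction, or requires information to travel in an order that the protocol does not provide.

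### Related Works

**1) Coded matrix products.** PolyLin builds on the codes of Dutta et al. [2] for products of several matrices. Later codes for matrix chains also have thresholds exponential in the length of the chain [3]. Yu, Maddah-Ali and Avestimehr [4] prove converses for a product of two matrices, and Wang, Jia and Jafar [5] study the cost of precision in that setting. Our converse treats long products, many rounds, and codes with no block structure.

**2) Lower bounds for linear solvers.** The multi-round bounds of Arjevani and Shamir [6] and Lee et al. [7] restrict the operations a machine may perform. Solomonik et al. [9] prove synchronization trade-offs from the dependency graphs of given algorithms. Dereziński, Epperly and Meyer [10] show that randomized solvers need $\Omega(\sqrt\kappa\ln(1/\epsilon))$ matrix–vector products. Our workers may apply any function to their stored data, so these bounds do not apply to them.

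**3) Techniques.** Counting dimensions on alternate factors of a matrix product comes from the partial derivative method of Nisan and Wigderson [11]. The exponent $\lceil n/2\rceil$ also governs chain joins in the work of Beame, Koutris and Suciu [12], and our replicated algorithm resembles the HyperCube algorithm analyzed there. Lemma 3 adapts the pointer jumping argument of Viola and Wigderson [13] to Gaussian matrices. The crossing estimate in Lemma 2 is a simple case of the intrinsic freeness of Bandeira, Boedihardjo and van Handel [14]. The new ingredients are the test vector and the reduction from an arbitrary linear code to a problem with independent inputs.

## 2 Background

**Polynomial solvers:** Let $\mathbf M$ be symmetric with spectrum in $[1/\kappa,1]$, and put $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Chebyshev iteration gives a polynomial $\varphi$ of degree $n-1$, independent of $\mathbf M$, such that $\|\varphi(\mathbf M)\mathbf y-\mathbf M^{-1}\mathbf y\|\le2\rho^n\|\mathbf M^{-1}\mathbf y\|$ [15]. We write
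$$n_-=\Big\lfloor\log_{1/\rho}\frac1{2\epsilon}\Big\rfloor,\qquad n_+=\Big\lceil\log_{1/\rho}\frac4\epsilon\Big\rceil .$$

**A random instance:** Let $\mathcal V$ be the space of real symmetric $N\times N$ matrices with the Frobenius inner product. Put $D=\dim\mathcal V=N(N+1)/2$ and $\tau^2=N/D=2/(N+1)$. Let $\mathbf A\in\mathcal V$ have independent $\mathcal N(0,\tau^2)$ coordinates in an orthonormal basis. For every fixed $N\times N$ matrix $\mathbf H$,
$$\mathbb E[\mathbf A\mathbf H\mathbf A]=\frac{\operatorname{Tr}(\mathbf H)\,\mathbf I+\mathbf H^T}{N+1}.\tag{1}$$
It is classical that $\|\mathbf A\|\to2$ in probability, and that $N^{-1}\mathbb E\operatorname{Tr}f(\mathbf A)\to\int f\,d\mu$ for polynomials $f$, where $\mu$ is the semicircle law on $[-2,2]$ [16]. The monic Chebyshev polynomials $U_j$, defined by
$$\sum_{j\ge0}U_j(s)z^j=\frac1{1-sz+z^2},\tag{2}$$
form an orthonormal basis of $L^2(\mu)$. For continuous $f$, put
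$$f_j=\int fU_j\,d\mu,\qquad d_n(f)=\Big(\sum_{j\ge n}f_j^2\Big)^{1/2}.$$
Thus $d_n(f)$ is the distance from $f$ to the polynomials of degree less than $n$.

**Flat matrices:** Call a centered Gaussian $N\times N'$ matrix $\mathbf X$, with $N'\le N$, *flat* if $\operatorname{Var}\langle\mathbf H,\mathbf X\rangle\le\tau^2\|\mathbf H\|_F^2$ for all $\mathbf H$. Both $\mathbf A$ and a vector $\mathbf y\sim\mathcal N(0,\mathbf I/N)$ are flat. Linear contractions in the Frobenius norm preserve flatness. A union bound over two $1/4$-nets, each of size at most $9^N$, gives
$$\Pr(\|\mathbf X\|>u)\le81^Ne^{-u^2N/16}\le e^{-u^2N/32}\qquad(u\ge12).\tag{3}$$
The Frobenius distance from $\mathbf X$ to the operator norm ball of radius $12$ therefore has median zero. Gaussian concentration gives
$$\Pr\big(\operatorname{dist}_F(\mathbf X,\{\mathbf H:\|\mathbf H\|\le12\})>u\big)\le e^{-u^2N/4}\qquad(u>0).\tag{4}$$

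**Wick products:** For jointly Gaussian centered matrices, define
$$:\!\mathbf X_j\cdots\mathbf X_1\!:\;=\mathbb E'\big[(\mathbf X_j+\mathrm i\mathbf X_j')\cdots(\mathbf X_1+\mathrm i\mathbf X_1')\big],\tag{5}$$
where $\mathbb E'$ averages over an independent copy $(\mathbf X_k')$ of the whole tuple. We use the following standard facts entrywise [17, Chapters 3 and 4].

* **(W1)** The Wick product is the orthogonal projection of $\mathbf X_j\cdots\mathbf X_1$ onto the $j$-th Wiener chaos. This is the space of polynomials of degree at most $j$ that are orthogonal to all polynomials of lower degree. For independent factors it equals the ordinary product.
* **(W2)** If $Y$ is centered and jointly Gaussian with the factors, then $\mathbb E[\,:\!\mathbf X_j\cdots\mathbf X_1\!:\mid Y]=\;:\!\mathbb E[\mathbf X_j|Y]\cdots\mathbb E[\mathbf X_1|Y]\!:$.
* **(W3)** For scalars, $\mathbb E[\,:\!\xi_1\cdots\xi_j\!:\;:\!\xi_1'\cdots\xi_j'\!:\,]=\sum_\pi\prod_k\mathbb E[\xi_k\xi'_{\pi(k)}]$, where $\pi$ ranges over permutations.

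**Notation:** An event has *overwhelming probability* if its probability is at least $1-e^{-cN}$ for some $c>0$ and all large $N$. We write $X\lesssim X'$ if, for every fixed $\eta>0$, $X\le X'+\eta$ with overwhelming probability. We write $X\approx X'$ if both $X\lesssim X'$ and $X'\lesssim X$. Constants in the converse depend only on the fixed parameters, and not on the code or the protocol. The meaning of "large $N$" may also depend on the bounds on the message length and the number of workers.

## 3 Setup and Baseline Algorithms

**Setup:** An algorithm is a sequence of codes and protocols indexed by $N$. The real numbers $m\ge2$ and $\sigma>0$ and the integers $K\ge2$ and $T\ge1$ do not depend on $N$. There are $P=e^{o(N)}$ workers.

*Storage.* The code is chosen independently of $\mathbf M$ and $\mathbf y$. It defines a pool of symbols of two kinds.

* A *plain* symbol is an exact coordinate of $\mathbf M$ in the standard orthonormal basis of $\mathcal V$. Up to a factor $\sqrt2$, it is a matrix entry.
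* A *coded* symbol is $\langle\mathbf B,\mathbf M\rangle+\sigma\tau\zeta$, where $\mathbf B\in\mathcal V$. The variables $\zeta$ of different coded symbols are independent standard normals.

Each worker stores exact copies of at most $D/m$ symbols. A symbol may be copied to any number of workers. To fix the scale, the coded symbols of each worker satisfy $\sum_{\mathbf B}\langle\mathbf B,\mathbf H\rangle^2\le\|\mathbf H\|_F^2$ for all $\mathbf H\in\mathcal V$. When $\|\mathbf M\|\le1$, the coordinates of $\mathbf M$ have root mean square at most $\tau$, so $\sigma$ is a relative precision.

*Communication.* All workers know $\mathbf y$ and share random bits. In each of $T$ steps, every worker receives at most $K-1$ messages of $N^{1+o(1)}$ bits. We call $K$ the *fan-in*; it counts the worker itself. A message is any measurable function of $\mathbf y$, the random bits, the step, the addressee, the sender's symbols, and what the sender received in earlier steps, including the names of the senders. The choice of which messages are delivered may depend on all the data. Fan-out is unlimited. After step $T$, worker $1$ outputs $\hat{\mathbf x}$.

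*Goal.* For all large $N$, all $\mathbf M\in\mathcal V$ with spectrum in $[1/\kappa,1]$, and all $\mathbf y$, we require
$$\Pr\big(\|\hat{\mathbf x}-\mathbf M^{-1}\mathbf y\|\le\epsilon\|\mathbf M^{-1}\mathbf y\|\big)\ge1/2 .$$
Let $T^*$ be the least $T$ for which some algorithm, with some fixed $\sigma>0$, meets this goal.

The model contains the master–worker model of [1], in which the master keeps no copy of the matrix during the online phase. Suppose a scheme has $\ell$ rounds and *recovery threshold* $K$, meaning that any $K$ answers suffice in each round. Fix $K$ workers, and let each of them listen to the other $K-1$ and simulate the master. This gives fan-in $K$ and $T=\ell$.

**Baselines:** *GridParallel* splits $\mathbf M$ into a square grid of blocks and sums along rows after every product. *CoverParallel* stores overlapping principal submatrices, chosen so that every block product in $\varphi(\mathbf M)\mathbf y$ can be formed by a single worker. It sums only once.

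**Proposition 1.** *Let $\kappa>1$ and $0<\epsilon<1$. Put $n=n_+$ and $K_0=\lceil7n\ln(nm)\,m^{n/2}\rceil$. The goal is met by each of the following.*

1. *GridParallel, with plain symbols, at most $3K^2m$ workers, and $n\big(\lceil\frac12\log_K(3m)\rceil+1\big)$ steps.*
2. *CoverParallel, with plain symbols, $K_0$ workers, and $\lceil\log_KK_0\rceil$ steps.*
3. *A one-round master–worker scheme with recovery threshold $nK_0$, for any fixed $P\ge nK_0$ and sufficiently small fixed $\sigma$.*

The proof is in Appendix A.

## 4 A converse for coded linear solvers

Section 4.1 states three lemmas on products of Gaussian matrices. They are proved in Appendices B–D. Section 4.2 uses them to prove the converse.

### 4.1 Properties of certain random matrix products

Let $\mathbf y\sim\mathcal N(0,\mathbf I/N)$ be independent of all the matrices below. Call a random matrix *short* if it is a linear combination, with $O(1)$ terms and $O(1)$ coefficients, of products or Wick products of $O(1)$ flat matrices from a jointly Gaussian family. Put
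$$(\Psi,\Psi')=N^{-1}\mathbb E\operatorname{Tr}(\Psi\Psi'^T)=\mathbb E\langle\Psi\mathbf y,\Psi'\mathbf y\rangle .$$

**Lemma 1 (Concentration).** *Let $\Psi$ and $\Psi'$ be short matrices built from the same Gaussian family.*

*(a) $\langle\Psi\mathbf y,\Psi'\mathbf y\rangle\approx(\Psi,\Psi')$.*

*(b) Let $Y$ be a vector in that family, and let $\hat{\mathbf x}$ be a measurable function of $(Y,\mathbf y)$ with $\|\hat{\mathbf x}\|=O(1)$. Then $\langle\hat{\mathbf x},\Psi\mathbf y\rangle\approx\langle\hat{\mathbf x},\mathbb E[\Psi|Y]\,\mathbf y\rangle$.*

For linear maps $E_1,\dots,E_j$ on $\mathcal V$, define
$$\mathbf W(E_1\otimes\cdots\otimes E_j)=\;:\!(E_j\mathbf A)\cdots(E_1\mathbf A)\!:$$
and extend $\mathbf W$ linearly to all operators on $\mathcal V^{\otimes j}$. Call $E_1\otimes\cdots\otimes E_j$ *alternating* if $\|E_k\|\le1$ for all $k$ and $E_k$ is the identity for all even $k$. We write $\operatorname{tr}$ for the trace divided by the dimension.

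**Lemma 2 (Trace formula).** *For fixed $j$ and alternating $\mathcal E,\mathcal E'$,*
$$(\mathbf W(\mathcal E),\mathbf W(\mathcal E'))=\operatorname{tr}(\mathcal E\mathcal E'^*)+O(1/N).$$
*Moreover, $U_j(\mathbf A)\,-:\!\mathbf A^j\!:$ tends to zero in the norm of $(\cdot,\cdot)$.*

The third lemma concerns communication. Let $g_1,\dots,g_j$ be independent inputs, and let $\mathbf X_k$ be a flat $N\times N$ matrix determined by $g_k$. In a *relay protocol*, deterministic players $1,\dots,j$ speak once each, in this order. Player $k$ sees the earlier messages and every input **except** $g_k$. The first $j-1$ players send $b$ bits each. The last outputs an $N\times s$ matrix $\hat{\mathbf V}$ with $\|\hat{\mathbf V}\|_F^2\le s$.

**Lemma 3 (Relay bound).** *For every $j\ge1$ and $\eta>0$ there is $c=c(j,\eta)>0$ with the following property. Let $r,s,b$ be positive integers with $sr^{j-1}\le N$ and $b\le crsN$. Let $\mathbf V$ be a fixed $N\times s$ matrix with $\|\mathbf V\|\le1$. Then every relay protocol satisfies*
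$$\Pr\Big(\langle\hat{\mathbf V},\mathbf X_j\cdots\mathbf X_1\mathbf V\rangle\ge\eta s\ \text{ and }\ \max_k\|\mathbf X_k\|\le12\Big)\le e^{-csN}.$$

### 4.2 The strong converse

**Theorem 1.** *Consider any algorithm in the model of Section 3, run on the matrix $\mathbf A$ and an independent vector $\mathbf y\sim\mathcal N(0,\mathbf I/N)$. Fix $n\ge1$ and a continuous $f:\mathbb R\to\mathbb R$. Put*
$$h=\lceil n/2\rceil,\qquad\delta=K^T\binom{h+T}{T}m^{-h}.$$
*For every $\eta>0$, with overwhelming probability,*
$$\|\hat{\mathbf x}-f(\mathbf A)\mathbf y\|\ge(1-\delta)\,d_n(f)-\eta .$$

So when $\delta$ is small, no algorithm does much better than a polynomial of degree less than $n$.

**Proof.** By (3) and uniform approximation on $[-12,12]$, we may assume that $f$ is a polynomial, of degree $J$ say. We may also assume that $\delta<1$ and $d_n(f)>0$. Condition on the shared random bits.

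*Step 1: Reduction to a tree.* Unroll the computation backwards from the output. The root is worker $1$ at time $T$. The children of a worker at time $i\ge1$ are the same worker at time $i-1$ and the workers it hears from in step $i$, also at time $i-1$. The first child passes on everything it has received so far, and the others pass on their messages. Each node thus holds the symbols of one worker and sends $N^{1+o(1)}$ bits to its parent.

The tree has at most $K^T$ leaves and at most $Q=2K^T$ nodes. There are at most $(P+1)^Q=e^{o(N)}$ such trees labelled by workers. Each defines an output on every input, if we extend the message functions arbitrarily to histories that never occur. The actual output is one of these. By a union bound, it suffices to treat one fixed tree, with constants that do not depend on the tree.

By (3), there is a constant $R>0$ such that $\|f(\mathbf A)\mathbf y\|\le R$ with overwhelming probability. Project $\hat{\mathbf x}$ onto the ball of radius $R$, and round its coordinates toward zero to multiples of $1/N$. When $\|f(\mathbf A)\mathbf y\|\le R$, this adds at most $N^{-1/2}$ to the error. So we may assume that $\|\hat{\mathbf x}\|\le R$ and that $\hat{\mathbf x}$ is described by $O(N\log N)$ bits.

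*Step 2: The test vector.* For a node $u$, let $\Pi_u$ be the orthogonal projection of $\mathcal V$ onto the span of the matrices that define the symbols of $u$. Its rank is at most $D/m$.

A *chain* is a sequence of nodes in which each node equals, or is an ancestor of, the one before it. Let $\Lambda$ be the number of chains of length $h$. A chain is determined by a leaf and a multiset of $h$ of the $T+1$ nodes on the path from that leaf to the root. Hence $\Lambda\le K^T\binom{h+T}{T}$.

Fix a large integer $t$. On $\mathcal V^{\otimes h}$ define
$$\mathcal H=\frac1\Lambda\sum_{\text{chains}}\Pi_{u_1}\otimes\cdots\otimes\Pi_{u_h},\qquad\mathcal F=(I-\mathcal H)^t .$$
We have $0\preceq\mathcal H\preceq I$ and $\operatorname{rank}\mathcal H\le\Lambda(D/m)^h\le\delta D^h$. Therefore
$$0\preceq\mathcal F\preceq I,\qquad\operatorname{tr}\mathcal F\ge1-\delta.\tag{6}$$
The projection $\Pi=\Pi_{u_1}\otimes\cdots\otimes\Pi_{u_h}$ of any chain satisfies $\Pi\preceq\Lambda\mathcal H$. Thus
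$$\|\mathcal F\Pi\|^2\le\Lambda\|\mathcal F\mathcal H\mathcal F\|\le\Lambda\max_{0\le s\le1}s(1-s)^{2t}\le\Lambda/t.\tag{7}$$

For $j\ge n$, let $\mathcal F_j$ act on $\mathcal V^{\otimes j}$ as $\mathcal F$ on the factors $1,3,\dots,2h-1$ and as the identity on the others. Expanding the power shows that $\mathcal F_j$ is a combination of at most $(\Lambda+1)^t$ alternating operators, with coefficients bounded by $1$. In particular $\mathbf W(\mathcal F_j)$ is short. The test vector is
$$\mathbf z=\sum_{j=n}^Jf_j\,\mathbf W(\mathcal F_j)\,\mathbf y .$$
Wick products of different lengths are orthogonal. So Lemma 1(a), Lemma 2 and (6) give
$$\|\mathbf z\|\lesssim d_n(f),\qquad\langle f(\mathbf A)\mathbf y,\mathbf z\rangle\gtrsim(1-\delta)\,d_n(f)^2.\tag{8}$$

We will show that for each $j$ with $n\le j\le J$,
$$|\langle\hat{\mathbf x},\mathbf W(\mathcal F_j)\mathbf y\rangle|\lesssim C/\sqrt t,\tag{9}$$
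where $C$ does not depend on $t$. The theorem then follows from (8) and the inequality $\|f(\mathbf A)\mathbf y-\hat{\mathbf x}\|\,\|\mathbf z\|\ge\langle f(\mathbf A)\mathbf y-\hat{\mathbf x},\mathbf z\rangle$, by taking $t$ large.

*Step 3: Passing to independent inputs.* Let $Y$ list the symbols that occur in the tree, each once. Then $Y=L\mathbf A+\text{noise}$ for a linear map $L$, and $\hat{\mathbf x}$ is a function of $(Y,\mathbf y)$.

Split $L$ into its plain part $L_p$ and its coded part $L_c$. The adjoint $L_p^*$ is an isometry, and $\|L_c\|^2\le Q$. Write $\operatorname{Cov}(Y)=\tau^2\Sigma$. The quadratic form of $\Sigma$ at a vector $(v,w)$, split in the same way, is $\|L_p^*v+L_c^*w\|^2+\sigma^2\|w\|^2$. Also
$$\|v\|^2+\|w\|^2\le2\|L_p^*v+L_c^*w\|^2+(2Q+1)\|w\|^2 .$$
Hence $\Sigma\succeq\lambda^2I$, where $\lambda^2=\min(1,\sigma^2)/(2Q+1)$. This is the only use of $\sigma>0$.

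On a larger probability space we can therefore write
$$Y=Y_0+\frac\lambda{\sqrt j}(g_1+\dots+g_j),$$
where $Y_0,g_1,\dots,g_j$ are independent centered Gaussian vectors and $g_k\sim\mathcal N(0,\tau^2I)$. We draw them from their conditional law given $Y$. They are then jointly Gaussian with $\mathbf A$ and independent of $\mathbf y$. Put
$$\tilde{\mathbf A}_k=\frac{\sqrt j}\lambda L^*g_k\qquad(1\le k\le j).$$
These matrices are independent, and each is a bounded multiple of a flat matrix. Their key property is
$$\operatorname{Cov}(\tilde{\mathbf A}_k,Y)=\tau^2L^*=\operatorname{Cov}(\mathbf A,Y),$$
which implies $\mathbb E[\tilde{\mathbf A}_k|Y]=\mathbb E[\mathbf A|Y]$.

Let $\operatorname{mult}$ be the linear map with $\operatorname{mult}(\mathbf H_1\otimes\cdots\otimes\mathbf H_j)=\mathbf H_j\cdots\mathbf H_1$. Put $\tilde\Psi=\operatorname{mult}\mathcal F_j(\tilde{\mathbf A}_1\otimes\cdots\otimes\tilde{\mathbf A}_j)$. Applying (W1) and (W2) to each alternating term of $\mathcal F_j$ gives $\mathbb E[\tilde\Psi|Y]=\mathbb E[\mathbf W(\mathcal F_j)|Y]$. Two applications of Lemma 1(b) now yield
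$$\langle\hat{\mathbf x},\mathbf W(\mathcal F_j)\mathbf y\rangle\approx\langle\hat{\mathbf x},\tilde\Psi\mathbf y\rangle.\tag{10}$$

Group the symbols by the nonempty set $S$ of nodes that hold them. Let $L_S$ and $g_{k,S}$ be the corresponding parts of $L$ and $g_k$. Then $\|L_S\|\le\sqrt2$, and $L_S^*=\Pi_uL_S^*$ for every $u\in S$. Since $L^*g_k=\sum_SL_S^*g_{k,S}$,
$$\tilde\Psi=\Big(\frac{\sqrt j}\lambda\Big)^j\sum_{\mathbf S}\Psi_{\mathbf S},\qquad\Psi_{\mathbf S}=\operatorname{mult}\mathcal F_j\big(L_{S_1}^*g_{1,S_1}\otimes\cdots\otimes L_{S_j}^*g_{j,S_j}\big).\tag{11}$$
The sum runs over at most $2^{Qj}$ words $\mathbf S=(S_1,\dots,S_j)$. Call a word *causal* if there is a chain $u_1,\dots,u_j$ with $u_k\in S_k$ for all $k$.

*Step 4: Causal words are small.* Let $\mathbf S$ be causal, and put $\mathcal G=\mathcal F_j(L_{S_1}^*\otimes\cdots\otimes L_{S_j}^*)$. The nodes $u_1,u_3,\dots,u_{2h-1}$ form a chain, so (7) gives $\|\mathcal G\|^2\le2^j\Lambda/t$.

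The tensor $g_{1,S_1}\otimes\cdots\otimes g_{j,S_j}$ has second moment matrix $\tau^{2j}I$. Using Hilbert–Schmidt norms,
$$(\Psi_{\mathbf S},\Psi_{\mathbf S})=\frac{\tau^{2j}}N\|\operatorname{mult}\circ\,\mathcal G\|_{HS}^2\le\frac{\tau^{2j}}N\|\operatorname{mult}\|_{HS}^2\,\|\mathcal G\|^2=\|\mathcal G\|^2 .$$
For the last equality, let $\mathbf A_1,\dots,\mathbf A_j$ be independent copies of $\mathbf A$. Then $\tau^{2j}\|\operatorname{mult}\|_{HS}^2=\mathbb E\|\mathbf A_j\cdots\mathbf A_1\|_F^2=N$ by (1). Lemma 1(a) now gives
$$|\langle\hat{\mathbf x},\Psi_{\mathbf S}\mathbf y\rangle|\le R\,\|\Psi_{\mathbf S}\mathbf y\|\lesssim R\sqrt{2^j\Lambda/t}.\tag{12}$$

*Step 5: The other words cannot be predicted.* Let $\mathbf S$ be a word that is not causal. Then $\Psi_{\mathbf S}$ is a combination of $O(1)$ products $\mathbf X_j\cdots\mathbf X_1$, with $O(1)$ coefficients, in which $\mathbf X_k$ is flat and determined by $g_{k,S_k}$. Condition on $\mathbf y$, on $Y_0$, and on all $g_{k,S}$ with $S\ne S_k$. The remaining inputs $g_{k,S_k}$ are independent. The symbols of a node outside $S_k$ do not depend on $g_{k,S_k}$.

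We claim that a relay protocol on these inputs computes $\hat{\mathbf x}$. Let $\mathcal C_0$ be the set of all nodes. Let $\mathcal C_k$ consist of the nodes of $\mathcal C_{k-1}\cap S_k$ and their ancestors. Each $\mathcal C_k$ is closed under taking ancestors, and $\mathcal C_k\subseteq\mathcal C_{k-1}$. A node of $\mathcal C_j$ would give a chain through $S_1,\dots,S_j$, so $\mathcal C_j$ is empty.

Player $k$ computes and announces the messages of the nodes in $\mathcal C_{k-1}\setminus\mathcal C_k$, working from the leaves upward. None of these nodes is in $S_k$, so the player knows their symbols. Their children lie outside $\mathcal C_k$, so the children's messages are available when needed. The message of the root is $\hat{\mathbf x}$, which the last player therefore knows. Each player sends $N^{1+o(1)}$ bits. This proves the claim.

When $\|\mathbf y\|\le12$, apply Lemma 3 with $s=1$, $r=\lfloor N^{1/j}\rfloor$, $\mathbf V=\mathbf y/12$ and $\hat{\mathbf V}=\pm\hat{\mathbf x}/R$. The condition $b\le crN$ holds for large $N$. Together with (3), this gives
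$$\langle\hat{\mathbf x},\Psi_{\mathbf S}\mathbf y\rangle\approx0.\tag{13}$$

Equations (10)–(13) prove (9) with $C=R\,2^{Qj}(\sqrt{2j}/\lambda)^j\sqrt\Lambda$, which does not depend on $t$. ∎

## 5 Trade-off Between Latency, Fan-in and Storage

We first put the condition $\delta\ge1/2$ in a convenient form. The binomial distribution with $h+T$ trials and mean $T$ has mass at most $1/2$ at $T$, because each of the two neighboring values has at least half of that mass. This says that $2\binom{h+T}T\le(1+h/T)^T(1+T/h)^h$. So $\delta\ge1/2$ implies
$$m^h\le K^T\Big(1+\frac hT\Big)^T\Big(1+\frac Th\Big)^h.\tag{14}$$

**Theorem 2.** *In the model of Section 3, for all $\kappa\ge9$, $0<\epsilon\le1/4$, $m\ge2$ and $K\ge2$,*
$$\frac{\frac12\,n_-\log_Km}{\big(1+2/\sqrt{\ln m\,\ln K}\big)^2}\;\le\;T^*\;\le\;\Big\lceil\tfrac12\,n_+\log_Km+\log_K\big(7n_+\ln(n_+m)\big)\Big\rceil .$$
*In particular, $T^*=\Theta(1+\sqrt\kappa\ln(1/\epsilon)\log_Km)$ with absolute constants. As $\kappa$, $1/\epsilon$ and $mK$ tend to infinity,*
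$$T^*=\big(\tfrac14+o(1)\big)\sqrt\kappa\,\ln(1/\epsilon)\log_Km+O(1).$$

**Proof.** The upper bound is part 2 of Proposition 1.

For the lower bound, put $n=n_-$. The hypotheses give $\rho\ge1/2$, and hence $n\ge1$. Fix $0<\theta<\rho$, and run a $T$-step solver on
$$\mathbf M=\beta\big((1+\theta^2)\mathbf I-\theta\mathbf A\big),\qquad\mathbf y\sim\mathcal N(0,\mathbf I/N).$$
Since $(1+\theta)^2/(1-\theta)^2<\kappa$, we can choose $\beta,\gamma>0$ so that $\mathbf M$ has spectrum in $[1/\kappa,1]$ whenever $\|\mathbf A\|\le2+\gamma$. After a known affine change, the symbols of $\mathbf M$ are symbols of $\mathbf A$ with precision $\sigma/(\beta\theta)$. So Theorem 1 applies.

Let $f$ be continuous and equal to $1/(\beta(1+\theta^2-\theta s))$ for $|s|\le2+\gamma$. By (2), $f_j=\theta^j/\beta$, and so $d_n(f)=\theta^nd_0(f)$. By Lemma 1(a) and polynomial approximation, $\|f(\mathbf A)\mathbf y\|\approx d_0(f)$. With probability at least $1/2-o(1)$, we have $\mathbf M^{-1}=f(\mathbf A)$ and the solver succeeds. Theorem 1 therefore gives $\epsilon\ge(1-\delta)\theta^n$. Let $\theta\to\rho$. Since $\rho^n\ge2\epsilon$, we get $\delta\ge1/2$, and (14) holds.

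Take logarithms in (14) and use $\ln(1+u)\le\sqrt u$. This gives $h\ln m\le T\ln K+2\sqrt{hT}$. Put $w=\sqrt{T\ln K/(h\ln m)}$ and $a=1/\sqrt{\ln m\ln K}$. The inequality becomes $1\le w^2+2aw$, which forces $w\ge1/(1+2a)$. As $h\ge n_-/2$, this is the lower bound.

Finally, $n_\pm=\Theta(\sqrt\kappa\ln(1/\epsilon))$ in the stated range, and $n_\pm=(\frac12+o(1))\sqrt\kappa\ln(1/\epsilon)$ as $\kappa,1/\epsilon\to\infty$. The last two statements follow. ∎

The same argument applies to the computation of a given iterate, which is the task of PolyLin.

**Corollary 1.** *Consider a master–worker scheme with the storage model and message length of Section 3, with $\ell$ rounds and recovery threshold $K\ge2$. Suppose that for all large $N$, all $\mathbf M\in\mathcal V$ with $\|\mathbf M\|<1$ and all $\mathbf y$, it returns $\mathbf M^n\mathbf y$ to within $\frac12\,3^{-n}\|\mathbf y\|$ with probability at least $1/2$. Then, with $h=\lceil n/2\rceil$,*
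$$K\ge\frac{m^{h/\ell}}{e\,(1+h/\ell)} .$$

**Proof.** Take $\mathbf M=\mathbf A/3$ and $f(s)=(s/3)^n$. Since $U_n$ is monic, $d_n(f)=3^{-n}$. Theorem 1 with $T=\ell$ gives $\delta\ge1/2$. Now use (14) and $(1+\ell/h)^h\le e^\ell$. ∎

When $d=n/\ell$ is an even integer, MRPolyLin computes $\mathbf M^n\mathbf y$ from $d$ coded strips of $N^2/m_0$ numbers per worker, with threshold $2m_0^{d/2}-1$ [1, 2]. Taking $m_0=\lceil3dm\rceil$ meets our storage bound and gives $K=O_d(m^{d/2})$. Its coefficients do not depend on $N$, and by (3) the noise in each strip has norm $O(\sigma)$ with overwhelming probability. So it meets the hypothesis of Corollary 1 for small fixed $\sigma$, and its exponent $d/2$ is optimal in this model.

**Table 1.** Costs of solving to relative error $\epsilon$ with storage fraction $1/m$. Here $d$ is even.

| Strategy | Workers | Fan-in | Steps |
|---|---|---|---|
| GridParallel | $\le3K^2m$ | $K$ | $n_+(\lceil\frac12\log_K3m\rceil+1)$ |
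| MRPolyLin [1], for $n$ iterations | $(O(dm))^{d/2}$ | $(O(dm))^{d/2}$ | $n/d$ |
| CoverParallel | $K_0$ | $K$ | $\lceil\log_KK_0\rceil$ |
| Any algorithm in the model | $e^{o(N)}$ | $K$ | $\ge(\frac12-o(1))\,n_-\log_Km$ as $mK\to\infty$ |

**Comparison of the algorithms in Table 1:** When $m\ge K$, GridParallel is within an absolute constant factor of $T^*$. For fixed $K$ the factor tends to $1$ as $m,\kappa,1/\epsilon\to\infty$. Redundancy gives a large gain only when $\log_mK$ is large. One step then replaces about $2\log_mK$ iterations, and replication already achieves this rate. Coding adds tolerance to any fixed number of stragglers, at the cost of a factor $n_+$ in the threshold (Proposition 1, part 3).

**Scope:** Some restriction on the encoding is necessary, since an unrestricted encoder could store $\mathbf M^{-1}$. Some restriction on message length is also necessary, since one worker could otherwise collect the matrix. Our proof does not cover coded symbols with $\sigma=0$, although exact entries and exact copies are allowed. It also does not cover parameters $m,K,\kappa,\epsilon$ that vary with $N$, or sparse matrices.

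## References

[1] F. Haddadpour, Y. Yang, M. Chaudhari, V. R. Cadambe, and P. Grover. Straggler-resilient and communication-efficient distributed iterative linear solver. arXiv:1806.06140, 2018.

[2] S. Dutta, M. Fahim, F. Haddadpour, H. Jeong, V. Cadambe, and P. Grover. On the optimal recovery threshold of coded matrix multiplication. arXiv:1801.10292, 2018.

[3] J. Gómez-Vilardebò. Multivariate polynomial codes for efficient matrix chain multiplication in distributed systems. arXiv:2601.08708, 2026.

[4] Q. Yu, M. A. Maddah-Ali, and A. S. Avestimehr. Straggler mitigation in distributed matrix multiplication: fundamental limits and optimal coding. arXiv:1801.07487, 2018.

[5] J. Wang, Z. Jia, and S. A. Jafar. Price of precision in coded distributed matrix multiplication: a dimensional analysis. arXiv:2105.07567, 2021.

[6] Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. arXiv:1506.01900, 2015.

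[7] J. D. Lee, Q. Lin, T. Ma, and T. Yang. Distributed stochastic variance reduced gradient methods and a lower bound for communication complexity. arXiv:1507.07595, 2015.

[8] J. Demmel, M. Hoemmen, M. Mohiyuddin, and K. Yelick. Avoiding communication in computing Krylov subspaces. Technical Report UCB/EECS-2007-123, 2007.

[9] E. Solomonik, E. Carson, N. Knight, and J. Demmel. Tradeoffs between synchronization, communication, and computation in parallel linear algebra computations. *SPAA*, 2014.

[10] M. Dereziński, E. N. Epperly, and R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.

[11] N. Nisan and A. Wigderson. Lower bounds on arithmetic circuits via partial derivatives. *Computational Complexity*, 6, 1997.

[12] P. Beame, P. Koutris, and D. Suciu. Communication steps for parallel query processing. *Journal of the ACM*, 64, 2017.

[13] E. Viola and A. Wigderson. One-way multiparty communication lower bound for pointer jumping with applications. *Combinatorica*, 29, 2009.

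[14] A. S. Bandeira, M. T. Boedihardjo, and R. van Handel. Matrix concentration inequalities and free probability. *Inventiones Mathematicae*, 234, 2023.

[15] Y. Saad. *Iterative Methods for Sparse Linear Systems*. SIAM, second edition, 2003.

[16] G. W. Anderson, A. Guionnet, and O. Zeitouni. *An Introduction to Random Matrices*. Cambridge University Press, 2010.

[17] S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

[18] Q. Yu, S. Li, N. Raviv, S. M. M. Kalan, M. Soltanolkotabi, and S. Avestimehr. Lagrange coded computing: optimal design for resiliency, security, and privacy. *AISTATS*, 2019.

[19] G. Pisier. Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Mathematics 1206, Springer, 1986.

## Appendix A. Proof of Proposition 1

Each algorithm evaluates $\varphi(\mathbf M)\mathbf y$, where $\varphi$ has degree $n-1$ and relative error at most $2\rho^n\le\epsilon/2$. We pad with zeros so that all blocks have equal size. All transmitted vectors have norm $O(\|\mathbf y\|)$, and $\|\mathbf y\|\le\|\mathbf M^{-1}\mathbf y\|$. So rounding them to $O(\log N)$ bits per coordinate adds $o(1)$ to the relative error.

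**GridParallel.** Let $k=\lceil\frac12\log_K(3m)\rceil$ and $q=K^k$, so that $3m\le q^2\le3K^2m$. Worker $(a,b)$ stores block $\mathbf M_{ab}$ of a $q\times q$ partition. This is at most $D/m$ numbers for large $N$.

We use Horner's rule, with worker $(a,b)$ holding block $\mathbf v_b$ of the current vector. A $K$-ary butterfly gives $\sum_b\mathbf M_{ab}\mathbf v_b$ to every worker of row $a$ in $k$ steps. In one more step, worker $(b,a)$ sends its sum to worker $(a,b)$. After $n-1$ such products, $k$ steps gather the result along one row. The total is at most $n(k+1)$ steps.

**CoverParallel.** Let $q=n(n+2)$ and $p=\lfloor q\sqrt m\rfloor+1$. Then $p\le(n+1)^2\sqrt m\le(nm)^{5/2}$. Split the coordinates into $p$ groups. A uniformly random set of $q$ groups contains $n$ given groups with probability at least
$$\Big(\frac{q-n}p\Big)^n\ge\Big(\frac n{n+1}\Big)^nm^{-n/2}\ge e^{-1}m^{-n/2}.$$
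Since $7/e>5/2$, we have $p^n\exp(-K_0e^{-1}m^{-n/2})<1$. So there are $K_0$ sets of $q$ groups such that any $n$ groups lie in one of them.

Worker $i$ stores the principal submatrix $\mathbf M_i$ on the $i$-th set. As $q^2/p^2<1/m$, this fits for large $N$. Each block of $\varphi(\mathbf M)\mathbf y$ is a linear combination of products $\mathbf M_{a_ka_{k-1}}\cdots\mathbf M_{a_1a_0}\mathbf y_{a_0}$ with $k\le n-1$. Assign each product to one worker whose set contains $a_0,\dots,a_k$. Every worker adds up its share. A $K$-ary reduction sums the $K_0$ vectors in $\lceil\log_KK_0\rceil$ steps.

**Straggler tolerance.** We apply Lagrange coding [18] to CoverParallel. The share of worker $i$ can be written as $\Phi(\mathbf M_i,\mathbf v_i)$ for a single polynomial map $\Phi$ of degree at most $n$. Here $\mathbf v_i$ lists, for each product of blocks of $\mathbf M_i$ and each output position, the vector to which that product is applied. This vector is zero if the product is not used there. The list $\mathbf v_i$ can be computed from $\mathbf y$.

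Interpolate the pairs $(\mathbf M_i,\mathbf v_i)$ at $\xi=1,\dots,K_0$ by polynomials $(\mathbf M(\xi),\mathbf v(\xi))$ of degree less than $K_0$. Choose distinct points $\xi_1,\dots,\xi_P$. Worker $l$ stores $\mathbf M(\xi_l)$, scaled by a constant to meet the normalization, and returns $\Phi(\mathbf M(\xi_l),\mathbf v(\xi_l))$. This is a polynomial in $\xi_l$ of degree less than $nK_0$, so any $nK_0$ answers determine all the shares.

All coefficients are independent of $N$. By (3), the noise in each stored matrix has operator norm $O(\sigma)$ with overwhelming probability. For $\sigma\le1$ it changes the output by $O(\sigma)\|\mathbf y\|$, which is small enough for small fixed $\sigma$. ∎

## Appendix B. Proof of Lemma 1

Write all the Gaussian variables, including $\mathbf y$, as linear functions of one standard Gaussian vector $z$. A flat matrix is a $\tau$-Lipschitz function of $z$ in the Frobenius norm, and hence in the operator norm.

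By the product rule and (5), the vectors $\Psi\mathbf y$ and $\Psi'\mathbf y$ have norm at most $G$, and their derivatives in $z$ have operator norm at most $\tau G$. Here $G$ is a fixed polynomial in the operator norms of $O(1)$ flat matrices. By (3), each of these norms is $O(1+\sqrt{p/N})$ in $L^p$. So $G$ and $G^2$ are $O(1)$ in $L^p$ for $p\le N$.

We use the Gaussian inequality of Maurey and Pisier [19]: for smooth $\phi$ and $p\ge2$,
$$\|\phi-\mathbb E\phi\|_{L^p}\le C_0\sqrt p\,\big\|\,\|\nabla\phi\|\,\big\|_{L^p},$$
where $C_0$ is an absolute constant.

For (a), apply it to $\phi=\langle\Psi\mathbf y,\Psi'\mathbf y\rangle$. For (b), split $z=(z_1,z_2)$ orthogonally so that $z_1$ generates the same $\sigma$-field as $(Y,\mathbf y)$. When $z_1$ is fixed, so is $\hat{\mathbf x}$. Apply the inequality in $z_2$ to $\phi=\langle\hat{\mathbf x},\Psi\mathbf y\rangle$, and average its $p$-th power over $z_1$.

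In both cases the difference between the two sides of the lemma has $L^p$ norm at most $C_1\sqrt{p/N}$ for $2\le p\le N$. Given $\eta>0$, take $p=cN$ with $c=\min\{1,(\eta/(eC_1))^2\}$. By Markov's inequality, the difference exceeds $\eta$ with probability at most $e^{-cN}$. ∎

## Appendix C. Proof of Lemma 2

Let $\mathcal E=\bigotimes_kE_k$ and $\mathcal E'=\bigotimes_kE_k'$, and let $\mathbf A_1,\dots,\mathbf A_j$ be independent copies of $\mathbf A$. By (W3),
$$(\mathbf W(\mathcal E),\mathbf W(\mathcal E'))=\sum_\pi\frac1N\,\mathbb E\operatorname{Tr}\big[(E_j\mathbf A_j)\cdots(E_1\mathbf A_1)\,(E_1'\mathbf A_{\pi(1)})\cdots(E_j'\mathbf A_{\pi(j)})\big].$$

Suppose $\pi$ is not the identity. It has an inversion, so two of the copies occur in the order $\mathbf A_b,\mathbf A_a,\mathbf A_b,\mathbf A_a$. Condition on the other copies. Let $\mathbf C_1,\dots,\mathbf C_4$ be the products of the factors that lie cyclically between these four, and absorb each into the factor before it. The trace becomes $\operatorname{Tr}(\mathbf X^{(1)}\mathbf X^{(2)}\mathbf X^{(3)}\mathbf X^{(4)})$, where $\mathbf X^{(1)},\mathbf X^{(3)}$ are linear in $\mathbf A_b$ and $\mathbf X^{(2)},\mathbf X^{(4)}$ are linear in $\mathbf A_a$. Its conditional expectation is
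$$\sum_{p,q,r,s}\mathbb E\big[\mathbf X^{(1)}_{pq}\mathbf X^{(3)}_{rs}\big]\;\mathbb E\big[\mathbf X^{(2)}_{qr}\mathbf X^{(4)}_{sp}\big].$$
The first covariance array is an $N^2\times N^2$ matrix of operator norm at most $\tau^2\|\mathbf C_1\|\|\mathbf C_3\|$. Its Frobenius norm is therefore at most $2\|\mathbf C_1\|\|\mathbf C_3\|$. The same holds for the second array with $\mathbf C_2$ and $\mathbf C_4$. By Cauchy–Schwarz, the sum is at most $4\prod_i\|\mathbf C_i\|$ in absolute value. This has expectation $O(1)$ by (3), so $\pi$ contributes $O(1/N)$.

The identity permutation contributes $N^{-1}\operatorname{Tr}\,(\Phi_j\circ\cdots\circ\Phi_1)(\mathbf I)$, where
$$\Phi_k(\mathbf H)=\mathbb E\big[(E_k\mathbf A)\,\mathbf H\,(E_k'\mathbf A)\big].$$
By (3), $\|\Phi_k(\mathbf H)\|=O(\|\mathbf H\|)$. For even $k$, (1) gives $\Phi_k(\mathbf H)=N^{-1}\operatorname{Tr}(\mathbf H)\,\mathbf I+O(\|\mathbf H\|/N)$ in operator norm. So, up to $O(1/N)$, the contribution is the product over odd $k$ of
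$$N^{-1}\operatorname{Tr}\Phi_k(\mathbf I)=\frac{\tau^2}N\operatorname{Tr}(E_kE_k'^*)=\operatorname{tr}(E_kE_k'^*).$$
This product is $\operatorname{tr}(\mathcal E\mathcal E'^*)$, which proves the formula.

Since $U_j$ is monic of degree $j$, (W1) shows that $:\!\mathbf A^j\!:$ is the orthogonal projection of $U_j(\mathbf A)$ onto the $j$-th chaos. The squared norm of $U_j(\mathbf A)$ tends to $\int U_j^2\,d\mu=1$. That of $:\!\mathbf A^j\!:$ tends to $1$ by the formula just proved. By Pythagoras, their difference tends to zero. ∎

## Appendix D. Proof of Lemma 3

We use induction on $j$. For $j=1$, the output does not depend on $\mathbf X_1$. So $\langle\hat{\mathbf V},\mathbf X_1\mathbf V\rangle=\langle\hat{\mathbf V}\mathbf V^T,\mathbf X_1\rangle$ is a centered Gaussian of variance at most $2s/N$, and $c=\eta^2/4$ suffices.

Let $j\ge2$, and put
$$\gamma=\frac\eta{2\cdot12^{j-1}},\qquad c'=c(j-1,\eta/24),\qquad c=\tfrac13\min\{c',\gamma^2/4\}.$$
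Call a run *successful* if the event in the lemma occurs, and let $p$ be its probability.

Run the protocol $r$ times, with independent copies of $g_1$ and the same $g_2,\dots,g_j$. By Jensen's inequality, all runs succeed with probability at least $p^r$. Player 1 does not see $g_1$, so it sends the same message in every run. Hence there is a fixed $b$-bit string such that, when this string replaces the first message, all runs succeed with probability at least $2^{-b}p^r$. We make this replacement.

Let $\mathbf X_1^{(1)},\dots,\mathbf X_1^{(r)}$ be the copies of $\mathbf X_1$, and set
$$\mathbf V'=\big[\mathbf X_1^{(1)}\mathbf V\ \cdots\ \mathbf X_1^{(r)}\mathbf V\big].$$
This matrix has $rs\le N$ columns. It is flat, because the copies are independent and $\|\mathbf V\|\le1$. Let $\mathbf V''$ be the matrix of operator norm at most $12$ that is closest to $\mathbf V'$ in Frobenius norm. By (4), $\|\mathbf V'-\mathbf V''\|_F\le\gamma\sqrt{rs}$ except with probability $e^{-\gamma^2rsN/4}$.

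Let $\hat{\mathbf V}'$ be the concatenation of the $r$ outputs, so that $\|\hat{\mathbf V}'\|_F^2\le rs$. Suppose that all runs succeed and that $\|\mathbf V'-\mathbf V''\|_F\le\gamma\sqrt{rs}$. Then $\max_{k\ge2}\|\mathbf X_k\|\le12$, and
$$\Big\langle\hat{\mathbf V}',\mathbf X_j\cdots\mathbf X_2\,\frac{\mathbf V''}{12}\Big\rangle\ge\frac{\eta rs-12^{j-1}\gamma rs}{12}=\frac\eta{24}\,rs.\tag{15}$$

Now condition on the copies of $g_1$, which fixes $\mathbf V''$. Players $2,\dots,j$ form a relay protocol on $g_2,\dots,g_j$, with $rs$ columns and messages of $rb$ bits. We have $(rs)r^{j-2}\le N$ and $rb\le c'r(rs)N$. By the induction hypothesis, (15) and the norm bounds hold together with probability at most $e^{-c'rsN}$. Therefore
$$2^{-b}p^r\le e^{-\gamma^2rsN/4}+e^{-c'rsN}\le2e^{-3crsN}.$$
Since $2^{b+1}\le e^{2b}\le e^{2crsN}$, we obtain $p^r\le e^{-crsN}$. That is, $p\le e^{-csN}$. ∎
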